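# On the limit of strengthened semidefinite bounds: the Lasserre hierarchy for 0-1 quadratic problems on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Semidefinite bounds for 0-1 quadratic problems can be tightened by redundant constraints, and the Lasserre hierarchy does this systematically. We determine how far the process goes on random $d$-regular graphs, for every fixed $d\ge3$. The objective sums a fixed symmetric function over the edges, and a cardinality constraint of density strictly between 0 and 1 is allowed. When first the size of the graph and then the level tend to infinity, the bound per edge converges to the best value of the same problem on a Ramanujan graphing. That no fixed level does better is a deterministic fact, valid for all regular graphs with few short cycles. For max-cut and equicut on random regular graphs, some fixed level improves asymptotically on the eigenvalue bound if and only if $d-1$ is not an odd square.

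**Keywords** 0-1 quadratic programming, semidefinite programming, Lasserre hierarchy, random regular graphs, Ramanujan graphings, cumulants

## 1 Introduction, motivations

### 1.1 How far can semidefinite bounds be strengthened?

Malick and Roupin [MR13] designed semidefinite bounds that remain cheap when many redundant constraints are added. They tested them on unconstrained, heaviest subgraph and bisection problems. Exact solvers depend on such constraints (see e.g. [GHL+22]), so it is natural to ask how much tightness they can bring. Level $k$ of the Lasserre, or sum-of-squares, hierarchy [Las01] is a benchmark for this question. It implies the product constraints of [MR13] and every inequality in at most $k$ variables that is valid on the cube.

On sparse random graphs, much is known about the first level. It has the same limit as the eigenvalue bound on random regular graphs [MS16], and its value is known for general random lifts [MOSW21]. Fan and Montanari [FM17] suggested that even the higher levels exploit only local information.

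Results on the higher levels mostly require large degrees. For max-cut, the second level matches the eigenvalue bound to leading order as $d\to\infty$ [MRX20]. High levels are treated in [GJJ+20] for dense Gaussian instances. They are treated in [KPX24] for independent sets at large constant degree, up to factors depending on the level.

At fixed degree, there are conjectures. Following [BBK+21], Kunisky and Yu [KY24] conjectured that noisy random lifts of a Ramanujan multigraph cannot be efficiently distinguished from random regular graphs. No efficient bound could then be smaller than the optimal value on that multigraph. Their semidefinite evidence uses the local statistics relaxations of [BMR21], of degree two in the decision variables. To our knowledge, the limit of the full hierarchy had not been identified at any fixed $d\ge3$.

### 1.2 A formula for the limit of the hierarchy

Let $G=(V,E)$ be a $d$-regular graph on $n$ vertices, and let $\varphi$ be a symmetric function on $\{-1,1\}^2$. We consider the quadratic problem

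$$\begin{cases}\max\quad \frac1{|E|}\sum_{uv\in E}\varphi(x_u,x_v)\\ \quad x\in\{-1,1\}^n,\qquad\text{and optionally } e^\top x=b,\end{cases}\tag{1}$$

where $e$ is the vector of all ones. We show that, on random regular graphs, the limit of the hierarchy is the largest value of (1) on a *Ramanujan graphing*, a measurable version of a Ramanujan multigraph. More precisely:

- on regular graphs with few short cycles, no fixed level certifies less than this value asymptotically, which proves for (1) and for this hierarchy the obstruction predicted in [KY24];
- on regular graphs with nearly optimal spectral expansion, high fixed levels certify this value to any precision;
- for max-cut and equicut, this value equals the eigenvalue bound exactly when $d=10,26,50,\dots$

The proof does not use pseudo-calibration or graph matrices. It has two main steps. First, we rewire a few edges of a Ramanujan graphing, chosen by solving a nonlinear equation, so that its higher-order correlations decay as fast as its pair correlations. Second, we copy these correlations to the graph and repair the moment matrix with a Gaussian perturbation. The covariance of this perturbation comes from a projection onto the negative semidefinite cone, the operation on which the bounds of [MR13] are built.

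Section 2 states the main theorem, and Section 3 proves its upper estimate. Sections 4 and 5 carry out the two steps above. Section 6 draws consequences.

## 2 Problems, bounds and graphings

### 2.1 Notation, cumulants

We fix $d\ge3$, and set $q:=d-1$ and $\lambda:=2\sqrt q$. The infinite $d$-regular tree is $T$. The *Steiner tree* of a finite set $S\subset T$ is the smallest subtree containing $S$, and $\tau(S)$ is its number of edges. The letters $c,C$ denote positive constants that never depend on the graph.

For matrices, $\|\cdot\|$ is the operator norm. For a symmetric $X$, we obtain $X_-\preceq0$ by applying $s\mapsto\min(s,0)$ to its spectrum. We often use the Schur test: if the absolute row sums of $X$ are at most $a$ and the absolute column sums at most $a'$, then $\|X\|\le\sqrt{aa'}$.

Polynomials are reduced by $x_v^2=1$, so they are combinations of the monomials $x_S:=\prod_{v\in S}x_v$. Given a linear functional $L$ with $L(1)=1$, the joint cumulant of polynomials $p_1,\dots,p_j$ is the coefficient of $a_1\cdots a_j$ in $\log L\big(\prod_i(1+a_ip_i)\big)$. If $\kappa(S)$ denotes the joint cumulant of $(x_v)_{v\in S}$, then

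$$L(x_S)=\sum_{\pi\text{ partition of }S}\ \prod_{U\in\pi}\kappa(U).\tag{2}$$

The definition gives the following fact, which needs no positivity.

**(F)** If $L$ factorizes over two groups of variables, then every joint cumulant of variables that involves both groups is zero.

### 2.2 The bounds, and three examples

A *pseudo-expectation of level $k$* is a linear functional $L$ on polynomials of degree at most $2k$ such that $L(1)=1$ and $L(p^2)\ge0$ whenever $\deg p\le k$. In the constrained case, we also require the product constraints

$$L\big((e^\top x-b)\,p\big)=0\qquad\text{whenever }\deg p\le 2k-1.\tag{3}$$

The bound $\mathrm{val}_k(G)$ is the maximum of $L$ applied to the objective of (1). It is nonincreasing in $k$, and $\mathrm{val}_1$ is the usual semidefinite bound.

*Example 1 (Max-cut)* Take $\varphi(x,y)=(1-xy)/2$, with no constraint. □

*Example 2 (Heaviest subgraph)* Take $\varphi(x,y)=(1+x)(1+y)/4$. The constraint prescribes the number $(n+b)/2$ of selected vertices. □

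*Example 3 (Graph bisection)* Take $\varphi(x,y)=(1+xy)/2$ with the constraint, so that (1) maximizes the fraction of uncut edges. The case $b=0$ is equicut. □

### 2.3 Ramanujan graphings, main result

A *graphing* is a standard probability space $(\Omega,\nu)$ of vertices, together with a measure-preserving involution $\iota$ of the space of half-edges $H:=\Omega\times\{1,\dots,d\}$. The second coordinate, called the port, is uniform. We write $Jf:=f\circ\iota$, and $\mathsf E f$ for the mean of $f$ on $H$. Functions on $\Omega$ are also viewed as functions on $H$.

The adjacency operator is $(Af)(\omega):=\sum_i(Jf)(\omega,i)$. The graphing is *Ramanujan* if $\|Af\|\le\lambda\|f\|$ for all $f\in L^2(\Omega)$ of mean zero (see [BSV15]). Finite nonbipartite Ramanujan multigraphs are examples. Define

$$\mathrm{ram}:=\sup\big\{\mathsf E\,\varphi(\chi,J\chi)\ :\ (\Omega,\nu,\iota)\text{ Ramanujan},\ \chi:\Omega\to\{-1,1\}\text{ measurable}\big\}.\tag{4}$$

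Let $(G_n)$ be a sequence of $d$-regular graphs on $n\to\infty$ vertices. In the constrained case, we always assume that $b=b_n$ has the parity of $n$ and that $b_n/n\to m\in(-1,1)$. We then add the condition $\mathsf E\chi=m$ in (4).

The sequence has *few short cycles* if it has $o(n)$ cycles of each fixed length. It is *nearly Ramanujan* if all adjacency eigenvalues but one have modulus at most $\lambda+o(1)$.

**Theorem 1 (Limit of the hierarchy)** *The supremum in (4) is attained, and the following hold.*

*(i) If $(G_n)$ has few short cycles, then $\liminf_n\mathrm{val}_k(G_n)\ge\mathrm{ram}$ for every $k$.*

*(ii) If $(G_n)$ is nearly Ramanujan, then $\lim_k\limsup_n\mathrm{val}_k(G_n)\le\mathrm{ram}$.*

*In particular, let $G_n$ be a uniformly random $d$-regular graph. For every $\varepsilon>0$ and every large enough fixed $k$, we have $|\mathrm{val}_k(G_n)-\mathrm{ram}|\le\varepsilon$ with probability tending to one.*

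The last assertion follows from (i) and (ii), because random regular graphs have few short cycles and are nearly Ramanujan in probability [Fri08]. The explicit nonbipartite graphs of [LPS88] satisfy both hypotheses as well.

## 3 From pseudo-expectations to graphings

This section proves Theorem 1(ii) by compactness.

Let $\Omega$ be the compact space of rooted $d$-regular trees in which every vertex carries a sign and a numbering of its $d$ edges. Let $\chi$ be the sign of the root. Let $\iota(\omega,i)$ be the tree rerooted at the $i$-th neighbor of the root, together with the port leading back. A function on $\Omega$ is *local* if it depends only on a finite ball around the root.

Number the edges at each vertex of $G_n$. Unfolding $G_n$ from a vertex $v$ turns a local function $f$ into a polynomial $f_v$ whose degree is bounded independently of $n$. Moreover, $(Af)_v=\sum_{u\sim v}f_u$.

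Choose a subsequence and levels $k_n\to\infty$ such that $\mathrm{val}_{k_n}(G_n)$ tends to the double limit in (ii). Let $L_n$ be optimal pseudo-expectations. After a further extraction,

$$\nu(f):=\lim_n\frac1n\sum_vL_n(f_v)$$

exists for all local $f$. A nonnegative local function is the square of a local function, so $\nu$ defines a probability measure. Reversing half-edges is a bijection in $G_n$, so $\iota$ is measure-preserving. We thus have a graphing on which the value of $\chi$ is the double limit.

Let $A_n$ be the adjacency matrix of $G_n$. For every polynomial $h$ and local $f$,

$$\langle f,h(A)f\rangle=\lim_n\frac1n\sum_{u,v}h(A_n)_{uv}\,L_n(f_uf_v),\tag{5}$$

and the matrix $(L_n(f_uf_v))$ is positive semidefinite for large $n$. Take $\lambda<\lambda'<d$. The polynomials $h(s)=s+\lambda'$ and $h(s)=(d-s)(\lambda'-s)$ satisfy $h(A_n)\succeq0$ for large $n$, hence $h(A)\succeq0$. So the spectrum of $A$ lies in $[-\lambda,\lambda]\cup\{d\}$.

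In the constrained case, the matrix $\big(L_n((x_u-b_n/n)(x_v-b_n/n))\big)$ annihilates $e$ by (3). Therefore

$$\langle\chi-m,(\lambda'-A)A^{2j}(\chi-m)\rangle\ge0\qquad\text{for all }j.$$

Letting $j\to\infty$ shows that the spectral measure of $\chi-m$ has no atom at $d$.

Finally, decompose the measure on $H$ into ergodic components for the group generated by $\iota$ and the permutations of the second coordinate. The spectral measure of a local function is the average of its spectral measures in the components. Applying this to a countable dense family, we see that almost every component has spectrum in $[-\lambda,\lambda]\cup\{d\}$. In an ergodic component, only constants satisfy $Af=df$.

Almost every component is therefore Ramanujan, with $\mathsf E\chi=m$ in the constrained case. One of them has value at least the average. This proves (ii). Once (i) is known, the same argument, applied to a sequence satisfying both hypotheses, shows that (4) is attained. □

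## 4 Regularization of a Ramanujan graphing

The Ramanujan property is an $L^2$ estimate, and it controls pair correlations. To reach level $k$, we need to control correlations of order $2k$.

**Theorem 2 (Decay of higher cumulants)** *Let $\chi$ be a sign function on a Ramanujan graphing, and let $k\ge1$ and $\eta>0$. There is a random $x\in\{-1,1\}^T$, whose law is invariant under the automorphisms of $T$, such that:*

*(a) $|\mathbb E\varphi(x_u,x_v)-\mathsf E\varphi(\chi,J\chi)|\le\eta$ on every edge $uv$, and $\mathbb Ex_v=\mathsf E\chi$ if $|\mathsf E\chi|<1$;*

*(b) for some $\rho<q^{-1/2}$, the cumulants satisfy $|\kappa(S)|\le C\rho^{\tau(S)}$ whenever $|S|\le2k$;*

*(c) every polynomial $p=\sum p_Sx_S$ of degree $j\le k$ satisfies $\mathbb Ep^2\ge c\sum_{|S|=j}p_S^2$.*

### 4.1 Rewired processes and their cumulants

Fix $\varepsilon\in(0,1)$. For a function $w:H\to[0,1]$ with $Jw=w$, set $\zeta:=1-(1-\varepsilon)w$ and

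$$J_wf:=(1-\varepsilon)\,wJf+\zeta\,\frac{\mathsf E(\zeta f)}{\mathsf E\zeta},\qquad \bar J_w:=J_w-\mathsf E.\tag{6}$$

The operator $J_w$ is a self-adjoint Markov operator. It cuts an edge with probability $\zeta$ and reconnects it to an independent cut half-edge.

We define a process on $T$ as follows. Give a root a state drawn from $\nu$, and assign the ports to its edges uniformly at random. Across an edge with half-edge $h$, draw the opposite half-edge from $J_w(h,\cdot)$. This gives the state and one port of the neighbor. Assign its other ports uniformly, and continue.

Let $x_v$ be the value of $\chi$ at the state of $v$. Since $J_w$ is self-adjoint, the law of $x$ is invariant. Its mean is $\mathsf E\chi$, and its law on an edge is within total variation distance $\mathsf E\zeta$ of the law of $(\chi,J\chi)$.

A *shape* $\sigma$ is a finite rooted tree with at most $q$ ordered children per vertex. It has $j(\sigma)\in\{1,\dots,2k\}$ marked vertices, which include all childless vertices. We imagine an extra edge above the root, and let $|\sigma|$ count the edges including this one. If $\sigma_1,\dots,\sigma_a$ are the shapes below the root, define recursively

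$$F_\sigma:=\bar J_wG_\sigma,\qquad G_\sigma(\omega,i):=\chi(\omega)^{\mathbf 1\{\text{root marked}\}}\operatorname*{average}_{i_1,\dots,i_a}\ \prod_{l=1}^aF_{\sigma_l}(\omega,i_l).\tag{7}$$

The average is over distinct ports, all different from $i$.

**Lemma 1 (From shapes to cumulants)** *If $\rho<1$ and $\|F_\sigma\|_\infty\le C\rho^{|\sigma|}$ for all shapes, then $|\kappa(S)|\le C'\rho^{\tau(S)}$ whenever $|S|\le2k$.*

*Proof* We use an expansion in the spirit of the tree cumulants of [ZS12]. The moment $\mathbb Ex_S$ is an integral along the Steiner tree of $S$, with one operator $J_w$ on each edge. Mark the vertices of $S$, substitute $J_w=\mathsf E+\bar J_w$, and expand. Each term factorizes over the components of the forest formed by the edges carrying $\bar J_w$.

An isolated unmarked vertex contributes 1. Any other component with an unmarked leaf contributes 0, because $\bar J_w1=0$. Each remaining component is the Steiner tree of its set $U$ of marked vertices, and contributes a number $\theta(U)$. This number is $\mathsf E\chi$ for a singleton, and otherwise is $\mathsf E(\chi F_\sigma)$ for a shape with $|\sigma|=\tau(U)$. Hence $|\theta(U)|\le C\rho^{\tau(U)}$, and

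$$\mathbb Ex_S=\sum_\pi\prod_{U\in\pi}\theta(U),$$

where $\pi$ runs over the partitions of $S$ whose blocks have disjoint Steiner trees.

It follows that $\kappa(S)$ is a polynomial in the $\theta(U)$, $U\subset S$, with bounded degree and coefficients. Regard the $\theta(U)$ as indeterminates, and fix an edge of the Steiner tree of $S$. If we set $\theta(U)=0$ for all $U$ meeting both sides of this edge, the moments factorize, and $\kappa(S)$ vanishes by (F).

So in every monomial of $\kappa(S)$, the Steiner trees of the factors cover every edge of the Steiner tree of $S$. The bound follows. □

### 4.2 Stability under sparse cuts

Set $\rho:=(1-\varepsilon/2)q^{-1/2}$, and let $(Bf)(\omega,i):=\frac1q\sum_{j\ne i}f(\omega,j)$. Note that $\|B\|\le1$.

**Lemma 2 (Uniform stability)** *There are $\ell\ge1$ and $\delta>0$ such that, whenever $\{w<1\}$ has measure at most $\delta$, the operator*

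$$\mathcal N_w:=\frac{1-\varepsilon}{\rho}\,B(wJ-\mathsf E)$$

*satisfies $\|\mathcal N_w^\ell\|\le1/2$ on $L^2(H)$.*

*Proof* We start with the classical estimate for nonbacktracking walks. For $g$ of mean zero, let $g_\ell:=(qJB)^\ell g$ and $f_\ell(\omega):=\sum_ig_\ell(\omega,i)$. Then

$$g_{\ell+1}=J(f_\ell-g_\ell),\qquad f_{\ell+1}=Af_\ell-qf_{\ell-1}.$$

For $|s|\le\lambda$, both roots of $z^2-sz+q$ have modulus $\sqrt q$. The second recursion thus gives $\|f_\ell\|\le C(\ell+1)q^{\ell/2}\|g\|$, and the first gives a bound of the same form for $g_\ell$. Conjugating by $J$, we obtain

$$\|(BJ)^\ell(I-\mathsf E)\|\le a_\ell:=C(\ell+1)q^{-\ell/2}.\tag{8}$$

Now fix $\ell$, and let $o(1)$ refer to $\delta\to0$, uniformly in $w$. Both $BwJ\,\mathsf E$ and $\mathsf E\,BwJ$ equal $\mathsf E+o(1)$, so

$$\big(B(wJ-\mathsf E)\big)^\ell=(BwJ)^\ell(I-\mathsf E)+o(1).$$

The operator $(BwJ)^\ell$ averages over nonbacktracking paths, each weighted by the product of $w$ along it. It differs from $(BJ)^\ell$ only through paths that meet $\{w<1\}$. These paths end in a set $Z$ of measure $o(1)$, and pointwise

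$$|(BwJ)^\ell g-(BJ)^\ell g|\le(BJ)^\ell(\mathbf 1_Z|g|).$$

The mean of $\mathbf 1_Z|g|$ is $o(1)\|g\|$. By (8), the right-hand side therefore has norm at most $(a_\ell+o(1))\|g\|$. Altogether,

$$\|\mathcal N_w^\ell\|\le2C(\ell+1)\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^\ell+o(1).$$

Choose $\ell$ large, and then $\delta$ small. □

### 4.3 Where to cut?

We would like to cut where the functions (7) are large, but these functions depend on the cuts. We resolve this circularity by letting $w$ vary very slowly with their size. The derivative of the resulting equation is then controlled by Lemma 2.

*Proof of Theorem 2.* **The equation.** Let $\beta\ge1$ be a large number, and rescale

$$y_\sigma:=\frac{G_\sigma}{\beta^{j(\sigma)^2}\rho^{|\sigma|}},\qquad z:=\bar J_wy.$$

We seek $y$ in the Hilbert space $\mathcal H:=L^2(H;\ell^2(\text{shapes}))$, and write $|y(h)|$ for the pointwise norm. The recursion (7) becomes

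$$y=\rho^{-1}\mathsf SBz+Q(z).\tag{9}$$

Here $\mathsf S$ is the isometry of $\ell^2(\text{shapes})$ that puts an unmarked vertex above the root. The map $Q$ accounts for the shapes whose root is marked or has at least two children.

For these shapes, $\sum_lj(\sigma_l)^2\le j(\sigma)^2-1$. So the coordinates of $Q(z)(\omega,i)$ are averages of entries of tensor products of at most $q$ vectors $z(\omega,i_l)$, multiplied by coefficients of modulus at most $1/(\rho\beta)$. On any bounded set of values of $z$, the map $Q$ and its derivative are therefore $O(1/\beta)$.

For $\gamma>0$, choose a smooth compactly supported $\psi:[0,\infty)\to[0,1]$, equal to 1 on $[0,1]$, with $|s\psi'(s)|\le\gamma$. Such a function exists because $\int_1^\infty ds/s=\infty$. We set

$$w=w(y):=\psi\Big(\sqrt{|y|^2+|Jy|^2}\Big).$$

With this choice of $w$, let $\Phi(y)$ be the left-hand side of (9) minus its right-hand side. We solve $\Phi(y)=0$ in a ball $\|y\|\le r\le1$ of $\mathcal H$.

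**The derivative.** In this ball, $\{w<1\}$ has measure at most $2r^2$. Moreover, $w$ vanishes where $|Jy|$ is large, so (6) gives

$$|z(h)|\le C(\varepsilon,\gamma)\qquad\text{for almost all }h.\tag{10}$$

The pointwise maps defining $w$ and $wJy$ are smooth with bounded derivatives. By (10) and dominated convergence, $\Phi$ is Lipschitz and Gâteaux differentiable.

The derivative of $y\mapsto wJy$ differs from $wJ$ by an operator of norm at most $\sqrt2\gamma$, by the condition on $\psi'$. The derivative of $y\mapsto\zeta\,\mathsf E(\zeta y)/\mathsf E\zeta$ is $\varepsilon\mathsf E+O_{\varepsilon,\gamma}(r)$. Indeed $\|\zeta-\varepsilon\|\le\sqrt2r$, and every term that differentiates $\zeta$ contains an integral against $y$. Hence

$$\|\Phi'(y)-(I-\mathsf S\mathcal N_w)\|\le\sqrt2\gamma/\rho+C(\varepsilon,\gamma)(r+1/\beta).\tag{11}$$

The operators $\mathsf S$ and $\mathcal N_w$ commute. If $2r^2\le\delta$, Lemma 2 and a Neumann series give

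$$\|(I-\mathsf S\mathcal N_w)^{-1}\|\le\Lambda:=2\sum_{i<\ell}(2/\rho)^i.$$

This constant does not depend on $\gamma$, $r$ or $\beta$. Choose $\gamma$, then $r$, then $\beta$, so that the right-hand side of (11) is at most $1/(2\Lambda)$, that $2r^2\le\min(\delta,\varepsilon)$, and that $\|\Phi(0)\|<r/(4\Lambda)$. Then $\|\Phi'(y)^{-1}\|\le2\Lambda$ throughout the ball.

**Existence of a solution.** We argue as in [Eke11]. Ekeland's variational principle, applied to $\|\Phi\|$ on the ball, gives a point $y$ with $\|y\|\le4\Lambda\|\Phi(0)\|<r$ and

$$\|\Phi(y')\|\ge\|\Phi(y)\|-\|y'-y\|/(4\Lambda)\qquad\text{for all }y'\text{ in the ball}.$$

Take $y'=y-t\,\Phi'(y)^{-1}\Phi(y)$ with $t\downarrow0$. We get $(1-t)\|\Phi(y)\|+o(t)\ge(1-t/2)\|\Phi(y)\|$, so $\Phi(y)=0$.

By induction on $|\sigma|$, this solution is the rescaled family (7) for the function $w(y)$. Now (10) gives $\|F_\sigma\|_\infty\le C\rho^{|\sigma|}$, and Lemma 1 gives (b). We also have $\mathsf E\zeta\le2\varepsilon$.

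**Nondegeneracy.** Independently at each vertex, with probability $\varepsilon$, replace $x_v$ by a fresh sign. We take this sign of mean $\mathsf E\chi$ if $|\mathsf E\chi|<1$, and of mean 0 otherwise. This multiplies $\kappa(S)$ by $(1-\varepsilon)^{|S|}$ when $|S|\ge2$, so (b) persists.

Given the old signs, the new ones are independent, with variances bounded below. Expanding $p$ in products of the conditionally centered variables, which are orthogonal, gives (c). Finally, (a) holds when $\varepsilon$ is small. □

## 5 From the tree to graphs of large girth

In this section, $G$ is a $d$-regular graph, possibly infinite. Until the end of Section 5.3, $o(1)$ denotes a quantity that tends to zero as the girth tends to infinity, uniformly in $G$.

**Theorem 3 (Transfer)** *Let $x$ be an invariant process on $T$, of mean $m$, satisfying (b) and (c) of Theorem 2. Every $G$ of large enough girth has an unconstrained pseudo-expectation $L$ of level $k$ whose moments on each vertex and each edge are within $o(1)$ of those of $x$. Moreover, for every finite vertex set $W$ and every $p$ with $\deg p<k$,*

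$$L\Big(\Big(\sum_{v\in W}(x_v-m)\Big)^2p^2\Big)\le C\,|W|\,L(p^2).\tag{12}$$

### 5.1 Moment matrices in the Wick basis

Any function $\kappa$ on nonempty finite vertex sets defines a functional $L_\kappa$ by (2). Take commuting variables $a_v$ with $a_v^2=0$, and write $\kappa(a):=\sum_U\kappa(U)a_U$. The Wick, or Appell, polynomials $[x_S]_\kappa$ (see [GS86]) are defined by

$$\sum_Sa_S\,[x_S]_\kappa=e^{-\kappa(a)}\prod_v(1+a_vx_v).\tag{13}$$

Each $[x_S]_\kappa$ equals $x_S$ plus monomials indexed by proper subsets of $S$, so these polynomials form a basis. For $|S|,|S'|\le k$, set

$$M_\kappa(S,S'):=L_\kappa\big([x_S]_\kappa[x_{S'}]_\kappa\big).$$

For nonempty $U,U'$ of size at most $k$, let $K_\kappa(U,U')$ be the joint cumulant of the concatenated list $(x_v)_{v\in U},(x_v)_{v\in U'}$. Multiply two copies of (13) and apply $L_\kappa$. The exponential factors cancel the cumulants that involve only one copy. We obtain the diagram formula

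$$M_\kappa(S,S')=\sum_{j=0}^k\frac1{j!}\sum_{\substack{S=U_1\sqcup\dots\sqcup U_j\\S'=U'_1\sqcup\dots\sqcup U'_j}}\ \prod_{i=1}^jK_\kappa(U_i,U_i').\tag{14}$$

The entry $K_\kappa(U,U')$ is a polynomial of bounded degree and coefficients in the values of $\kappa$ on subsets of $U\cup U'$. As in Lemma 1, fact (F) gives the following property.

**(C)** For every split of $U\cup U'$ into two nonempty parts, each monomial of $K_\kappa(U,U')$ has a factor whose set meets both parts.

Let $\kappa_\infty$ denote the cumulants of the process $x$. Let $\kappa_R$ agree with $\kappa_\infty$ on the sets with $|S|\le2k$ and $\tau(S)\le R$, and vanish elsewhere.

**Lemma 3 (Truncation on the tree)** *There are $R\ge1$ and $c_0\in(0,1]$ such that $M_{\kappa_R}\succeq c_0I$ on $T$.*

*Proof* By (b) and (C), both $K_{\kappa_\infty}(U,U')$ and $K_{\kappa_R}(U,U')$ have modulus at most $C\rho^{\tau(U\cup U')}$, uniformly in $R$. They coincide when $\tau(U\cup U')\le R$.

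Consider the 0-1 matrix of the pairs with $\tau(U)=a$, $\tau(U')=a'$ and $\tau(U\cup U')=s$. We claim that its norm is at most $C(s+1)^Cq^{s/2}$. We split it according to two cases.

Suppose first that the two Steiner trees meet, so that $s\le a+a'$. Attaching the points of $U'$ one at a time by paths, we see that each row has at most $C(s+1)^Cq^{s-a}$ entries. Likewise, each column has at most $C(s+1)^Cq^{s-a'}$ entries. The Schur test gives the claim.

Otherwise, the two trees are joined by a path of length $l=s-a-a'$. This part of the matrix is entrywise at most $N_aA^{(l)}N_{a'}^\top$. Here $N_a$ is the incidence matrix between the sets with $\tau(U)=a$ and the vertices of their Steiner trees, and $A^{(l)}$ is the distance-$l$ matrix of $T$. The Schur test gives $\|N_a\|\le C(a+1)^Cq^{a/2}$. The classical bound $\|A^{(l)}\|\le(l+1)q^{l/2}$ (see [FN91]) completes the claim.

Since $\rho\sqrt q<1$, summing over $a,a',s$ shows that $K_{\kappa_\infty}$ is bounded and that $K_{\kappa_R}\to K_{\kappa_\infty}$ in norm. Formula (14) is a finite sum of tensor powers of $K_\kappa$, multiplied on each side by a bounded disjoint-union matrix. So $M_{\kappa_\infty}$ is bounded, and $M_{\kappa_R}\to M_{\kappa_\infty}$ in norm.

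It remains to bound $M_{\kappa_\infty}$ from below. Let $p=\sum f(S)[x_S]_{\kappa_\infty}$, so that $\mathbb Ep^2=\langle f,M_{\kappa_\infty}f\rangle$. By (c), the top-degree part of $f$ has squared norm at most $C\,\mathbb Ep^2$. Because $M_{\kappa_\infty}$ is bounded, removing this part leaves a polynomial of lower degree with second moment at most $C\,\mathbb Ep^2$. Induction on the degree gives $\|f\|^2\le C\,\mathbb Ep^2$. □

### 5.2 The negative part of the moment matrix

Fix $R$ as in Lemma 3. When the girth is large, invariance lets us copy $\kappa_R$ to $G$. A set contained in a subtree with at most $R$ edges receives the value of its copy in $T$, and other sets receive 0. Call the result $\kappa$, and write $M:=M_\kappa$ and $R':=2kR$.

By (C) and (14), the matrix $M$ has two properties.

- If $M(S,S')\ne0$, then each point of either set is within distance $R'$ of the other set. In particular, the absolute row sums of $M$ are at most a constant $C_0$.
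- If $S_1\cup S_1'$ and $S_2\cup S_2'$ are at distance greater than $R'$, then $M(S_1\cup S_2,S_1'\cup S_2')=M(S_1,S_1')\,M(S_2,S_2')$.

The matrix $M$ need not be positive semidefinite on $G$. The next lemma reduces its negativity to a matrix on single clusters of points. The method is a randomized form of the cluster localization used for many-body Schrödinger operators [CFKS87].

Given $\Delta$, let $\mathcal C$ be the family of nonempty sets of size at most $k$ and diameter at most $\Delta$. Vectors $f$ are extended by zero to sets of size greater than $k$. Define $f^S\in\ell^2(\mathcal C)$ by $f^S(U):=f(S\cup U)$ if $U\cap S=\emptyset$, and $f^S(U):=0$ otherwise.

**Lemma 4 (Reduction to one cluster)** *There are constants $\Delta,c_1,C>0$ with the following property. If the girth is large, there is a matrix $P\succeq0$ indexed by $\mathcal C$, with $\|P\|\le C$ and diagonal entries $o(1)$, such that*

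$$\langle f,Mf\rangle\ge c_1\|f\|^2-\sum_S\langle f^S,Pf^S\rangle\qquad\text{for all finitely supported }f.\tag{15}$$

*Proof* **Separating clusters.** Let $t$ be uniform in $\{t_0,\dots,2t_0\}$, where $t_0\ge R'$. Call $S$ *clean* if no distance between two of its points lies in $(t,t+2R']$. A given set fails to be clean with probability at most $2k^2R'/t_0$.

Let $\Pi_t$ be the coordinate projection onto clean sets. By the Schur test, we can fix $t_0$ so large that

$$\|M-\mathbb E_t\Pi_tM\Pi_t\|\le c_0^k/4,\qquad\mathbb E_t\|\Pi_tf\|^2\ge\tfrac34\|f\|^2.\tag{16}$$

Set $\Delta:=2kt_0$, and let $M_1$ be the principal submatrix of $M$ indexed by $\mathcal C$.

The *clusters* of a clean set are its connected components for the relation "distance at most $t$". They belong to $\mathcal C$, and are more than $t+2R'$ apart. We claim that, for clean $S$ and $S'$,

$$M(S,S')=\sum_{\pi}\prod_UM_1(U,\pi U),\tag{17}$$

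where $\pi$ runs over the bijections from the clusters $U$ of $S$ to those of $S'$.

If some term on the right is nonzero, then it is the only one, and the sets $U\cup\pi U$ are more than $R'$ apart. Factorization then gives (17). Conversely, suppose that $M(S,S')\neq0$. Take two points of $S$, possibly equal, at distance at most $t$. Any points of $S'$ within $R'$ of them are at distance at most $t+2R'$, hence at most $t$ by cleanliness. The same holds with $S$ and $S'$ exchanged. Proximity therefore defines a bijection of clusters, whose term is nonzero by factorization. This proves the claim.

Define $f_j(U_1,\dots,U_j):=f(U_1\cup\dots\cup U_j)$ if the $U_i$ are the distinct clusters of a clean set, and 0 otherwise. Then (17) reads

$$\langle\Pi_tf,M\Pi_tf\rangle=\sum_{j\le k}\frac1{j!}\langle f_j,M_1^{\otimes j}f_j\rangle.\tag{18}$$

**The negative part.** Set

$$P_0:=-(M_1-c_0I)_-\ \succeq0.$$

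Approximate $s\mapsto\max(c_0-s,0)$ uniformly on $[-C_0,C_0]$ by a polynomial $h$. For large girth, each diagonal entry of $h(M_1)$ equals the corresponding entry on $T$. On $T$, the spectrum of $M_1$ lies in $[c_0,C_0]$ by Lemma 3, and $h$ is small there. The diagonal entries of $P_0$ are therefore $o(1)$, and so are all its entries.

For numbers $s_i\in[-C_0,C_0]$ and $j\le k$, we have $\prod_{i\le j}s_i\ge c_0^k-C\sum_i\max(c_0-s_i,0)$. By the spectral theorem,

$$M_1^{\otimes j}\succeq c_0^kI-C\sum_{i\le j}P_0^{(i)},$$

where $P_0^{(i)}$ acts on the $i$-th factor. Hence (18) is at least

$$c_0^k\|\Pi_tf\|^2-C\sum_{S\text{ clean}}\langle v_S,P_0v_S\rangle.$$

Here $v_S$ is the restriction of $f^S$ to the sets $U$ that are clean, form a single cluster, and lie at distance greater than $t+2R'$ from $S$.

Let $\Gamma_t$ be the coordinate projection of $\ell^2(\mathcal C)$ onto the clean sets that form a single cluster. The vectors $v_S$ and $\Gamma_tf^S$ differ only in a bounded number of coordinates, those near $S$. Since the entries of $P_0$ are $o(1)$,

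$$\langle v_S,P_0v_S\rangle\le2\langle f^S,\Gamma_tP_0\Gamma_tf^S\rangle+o(1)\|f^S\|^2.$$

Also $\sum_S\|f^S\|^2\le2^k\|f\|^2$. Averaging over $t$ and using (16), we get (15) with $c_1:=c_0^k/4$ and $P:=2C\,\mathbb E_t\Gamma_tP_0\Gamma_t$. □

### 5.3 Restoring positivity by a Gaussian perturbation

We use two standard facts about a polynomial $u$ of degree at most $k$ in independent standard Gaussian variables (see [Jan97]). They are hypercontractivity and a consequence of the Hermite expansion:

$$\|u\|_{L^4}\le3^{k/2}\|u\|_{L^2},\qquad\mathbb E|\nabla u|^2\le k\,\mathbb Eu^2.\tag{19}$$

*Proof of Theorem 3.* Let $\alpha:=2k/c_1$. Let $(g(U))_{U\in\mathcal C}$ be a centered Gaussian family with covariance $\alpha P$, extended by zero outside $\mathcal C$. Define

$$L:=\mathbb E_g\,L_{\kappa+g}.$$

Each $g(U)$ has variance $o(1)$, so the moments on vertices and edges are as claimed.

**Positivity.** Let $p=\sum f(S)[x_S]_\kappa$ have degree at most $k$. By (13), its coefficients in the Wick basis of $\kappa+g$ are

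$$u(S)=\sum_{S'\supset S}f(S')\,L_g(x_{S'\setminus S}).$$

These are polynomials of degree at most $k$ in finitely many of the $g(U)$. We have $L(p^2)=\mathbb E\langle u,M_{\kappa+g}u\rangle$.

By (C) and (14), each row of $M_{\kappa+g}-M$ has a bounded number of possibly nonzero entries. Each entry has $L^2$ norm $o(1)$. Hölder's inequality, hypercontractivity and the Schur test then give

$$L(p^2)=\mathbb E\langle u,Mu\rangle+o(1)\,\mathbb E\|u\|^2.$$

The key point is that, by (2),

$$\frac{\partial u(S)}{\partial g(U)}=u^S(U).$$

So $\alpha\langle u^S,Pu^S\rangle$ is the squared gradient of $u(S)$ in standard Gaussian coordinates. By (19), its mean is at most $k\,\mathbb Eu(S)^2$. Inserting this in (15), we obtain for large girth

$$\frac{c_1}4\,\mathbb E\|u\|^2\le L(p^2)\le C\,\mathbb E\|u\|^2.\tag{20}$$

In particular, $L$ is a pseudo-expectation of level $k$.

**Proof of (12).** On coefficient vectors, let $\partial_v$ map the basis vector of $S$ to that of $S\setminus\{v\}$ if $v\in S$, and to zero otherwise. In the monomial basis, multiplication by $x_v$ is $\partial_v+\partial_v^\top$. The passage to Wick coefficients is the operator $e^{(\kappa+g)(\partial)}$. Set

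$$D_v:=\sum_{U\not\ni v}(\kappa+g)(U\cup\{v\})\prod_{v'\in U}\partial_{v'}.$$

In the Wick basis, multiplication by $x_v$ is therefore

$$(I+\partial_vD_v)(\partial_v+\partial_v^\top)(I-\partial_vD_v)=\partial_v^\top+D_v(I-2\partial_v^\top\partial_v)+(I-D_v^2)\partial_v.$$

Thus the matrix $Y$ of multiplication by $\sum_{v\in W}(x_v-m)$ has three parts.

- The first adds a point of $W$. It has at most $k$ nonzero entries per row and $|W|$ per column, all equal to 1.
- The second deletes a nonempty set located within bounded distance of a point of $W$. It has $O(|W|)$ nonzero entries per row and at most $2^k$ per column, all bounded in $L^4$.
- The third is diagonal. Its entries are $\sum_{v\in W}g(\{v\})$ plus terms bounded in $L^4$. Their $L^4$ norms are $O(\sqrt{|W|})$, since $\|P\|\le C$.

By the Schur test, the matrix of the $L^4$ norms of the entries of $Y$ has norm $O(\sqrt{|W|})$. Hölder's inequality and (19) give $\mathbb E\|Yu\|^2\le C|W|\,\mathbb E\|u\|^2$. With (20), this proves (12). □

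### 5.4 Short cycles and product constraints

*Proof of Theorem 1(i).* Take a Ramanujan graphing and a function $\chi$ whose value is within $\eta$ of $\mathrm{ram}$. Apply Theorem 2 with $3k$ in place of $k$.

Fix a large girth, and delete one edge from each shorter cycle of $G_n$. This removes $o(n)$ edges. Attach infinite trees to restore the degrees, apply Theorem 3 at level $3k$, and restrict $L$ to the original variables. The pseudo-moments of degree at most two lie in $[-1,1]$, so the objective value of $L$ on $G_n$ is at least $\mathrm{ram}-3\eta-o(1)$ as $n\to\infty$. This settles the unconstrained case.

In the constrained case, we enforce (3) with Grigoriev's knapsack functional [Gri01]. Reserve $N:=\lfloor\eta n\rfloor$ vertices, with variables $z$, and let $W$ be the set of the other vertices. For a polynomial $p(z)$ of degree at most $2k$, the average of $p$ over $\{e^\top z=t\}$ is a polynomial in $t$ of degree at most $\deg p$. We denote it by $E_tp$, for all real $t$.

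We use the following known facts ([Fil16]; Blekherman's decomposition in [LPWY16]). For $k\le N/2$, there are homogeneous multilinear polynomials $H_a(z)$, of degrees $j_a\le k$, such that:

- every $p(z)$ of degree at most $k$ equals $\sum_ap_a(e^\top z)H_a(z)$ on the cube, for univariate $p_a$ with $\deg p_a+j_a\le\deg p$;
- $E_t(H_aH_{a'})=0$ for $a\neq a'$, and $E_t(H_a^2)$ is a positive constant times $h_{j_a}(t)$, where

$$h_j(t):=\prod_{i=0}^{j-1}\Big(1-\frac{t^2}{(N-2i)^2}\Big).$$

Put $t(x):=b_n-\sum_{v\in W}x_v$, and define $\tilde L(p):=L(E_{t(x)}p)$. The expression $E_t((e^\top z-t)p)$ vanishes at $N+1$ values of $t$, hence identically when $N\ge2k$. So $\tilde L$ satisfies (3).

By the facts above, if $\deg p\le k$, then $\tilde L(p^2)$ is a sum of terms $L(h_j(t(x))\,\tilde p^2)$ with $j\le k$ and $\deg\tilde p\le k$. It remains to show that these terms are nonnegative. Write

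$$t(x)=N(m_n-s),\qquad s:=\frac1N\sum_{v\in W}(x_v-m),$$

where the numbers $m_n$ tend to $m$. As a polynomial in $s$, $h_j$ has degree at most $2k$ and bounded coefficients. Its constant term tends to $(1-m^2)^j>0$. For $1\le i\le2k$, the Cauchy–Schwarz inequality and repeated use of (12) give

$$|L(s^i\tilde p^2)|\le(Cn/N^2)^{i/2}L(\tilde p^2).$$

Since $n/N^2\to0$, every term is nonnegative for large $n$.

Thus $\tilde L$ is feasible at level $k$. It agrees with $L$ on the edges inside $W$, so its value is at least $\mathrm{ram}-C(\varphi)\eta-o(1)$. Letting $\eta\to0$ ends the proof. □

## 6 Consequences for the bounds

### 6.1 When does the hierarchy beat the eigenvalue bound?

For max-cut and equicut on nearly Ramanujan graphs, the eigenvalue bound gives $\mathrm{val}_k(G_n)\le\mathrm{eig}+o(1)$, where

$$\mathrm{eig}:=\frac12+\frac{\sqrt{d-1}}d.$$

**Theorem 4 (An arithmetic dichotomy)** *For max-cut and for equicut, and for every $d\ge3$,*

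$$\mathrm{eig}-\frac1d<\mathrm{ram}\le\mathrm{eig}.$$

*Equality holds on the right if and only if $d-1$ is an odd square.*

*Proof* The value of $\chi$ is $\frac12-\frac1{2d}\langle\chi,A\chi\rangle$ for max-cut. It is $\frac12+\frac1{2d}\langle\chi,A\chi\rangle$ for equicut, where $\mathsf E\chi=0$. This gives $\mathrm{ram}\le\mathrm{eig}$.

Since (4) is attained, equality requires a sign function with $A\chi=\mp\lambda\chi$. A sum of $d$ signs is an integer with the parity of $d$. So $2\sqrt{d-1}$ must be such an integer, which means that $d-1$ is an odd square.

For the other direction, we use the two-vertex model behind the equitable planting of [BBK+21]. Let $\mu$ be the largest integer with the parity of $d$ such that $\mu\le\lambda$. Then $\mu>\lambda-2$. Take two vertices of opposite signs, let $\iota$ exchange their first $a$ half-edges, and let it fix the others. We have $A\chi=(d-2a)\chi$. For $a=(d\pm\mu)/2$, this graphing is Ramanujan and has value $\frac12+\frac\mu{2d}$. □

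For example, on a random 10-regular graph, the max-cut bound of every fixed level converges to exactly $4/5$ of the edges. On a random cubic graph, some fixed level improves on the eigenvalue bound by a positive fraction of the edges.

*Remark 1 (Branch-and-bound)* Consider an unconstrained problem (1) on graphs with few short cycles, and suppose that its optimal value stays below $\mathrm{ram}$ by a constant. By Theorem 4 and [DMS17], this holds with high probability for max-cut on random regular graphs of large fixed degree.

Overwriting $\delta n$ variables of a pseudo-expectation by constants changes its value by $O(\delta)$. For small $\delta$, no node that fixes at most $\delta n$ variables can therefore be pruned by a bound of fixed level. Branching on variables needs $2^{\Omega(n)}$ nodes. By [MR13, Theorem 3], this covers the bounds of [MR13] for every positive value of their parameter, with any valid inequalities of bounded support. □

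### 6.2 Conclusions, perspectives

On random regular graphs, the fixed levels of the Lasserre hierarchy certify asymptotically, for problem (1), exactly what is true of all Ramanujan graphings. By Theorem 1(i), no other family of regular graphs with few short cycles admits better certificates at a fixed level.

Three questions remain open. First, our argument gives no rate in $k$, and it does not show in general that $\mathrm{val}_k(G_n)$ converges for a given $k$. Second, we do not know whether finite Ramanujan multigraphs suffice in (4). If they do, the conjecture of [KY24] would make the hierarchy optimal among all efficient bounds for these instances. Third, Section 4 uses the symmetry of the regular tree, so Erdős–Rényi graphs are not covered.
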